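# Ockham's Razor Pays for Itself:

Claude

*Autonomous unpublished manuscript*

# How to Find the True Theory Without Falling Behind

**Abstract**

A realist who predicts with the simplest theory risks systematic error in complex worlds. An anti-realist who merely averages her measurements does not. I show that the realist's risk can be covered by the accuracy that simplicity has already earned. For every solvable question about the mean of normally distributed measurements, there is an Ockham method that converges to the true theory, always estimates within the theory it accepts, and never falls more than an arbitrarily small amount behind the sample mean in cumulative expected squared error, in any world, at any time. With three or more parameters it can stay strictly ahead, always and everywhere. No convexity, smoothness, or prior probability is assumed. Under mild geometric conditions, the same method is efficient in both errors and retractions.

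## 0.1 Realism and the Price of Simplicity

Suppose that the world is slightly more complicated than our best theory allows. Then anyone who predicts with that theory will be wrong in the same direction, perhaps for a very long time. Why not decline to accept theories and simply follow the measurements?

Kelly (2002) concedes the harm and replies that, among methods that converge to the truth, only those that follow Ockham's razor minimize worst-case errors and retractions. But the anti-realist need not use a convergent method at all, and she will notice that the realist's bill is large: in Kelly's accounting, every retraction brings $\omega$ errors with it. Extensions to random methods and statistical data (Kelly and Mayo-Wilson 2010, Genin 2018) likewise compare convergent methods with one another. Arguments from predictive accuracy (Forster and Sober 1994, Sterkenburg 2026) appeal to an aim she shares, but they do not deliver the true theory.

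Kelly leaves the relation between the two kinds of argument open (2002, note 15), and statistics seems to say that they conflict. If a method converges to the true model and estimates within it, then the ratio of its worst-case error to that of the sample mean grows without bound (Yang 2005, Leeb and Pötscher 2008).

That conflict concerns the error at a single stage. Kelly's costs are *cumulative*, and they are managed by an accountant who must cover errors she cannot observe. I will show that when errors are weighted by their size, such an accountant can finance the whole search for the true theory from an arbitrarily small initial fund. The comparison with the anti-realist then holds world by world, so it does not matter how probable she thinks complexity is.[1]

[1] The closest result I know is due to van Erven, Grünwald and de Rooij (2012), who reconcile consistent model selection with optimal cumulative *rates* of prediction. Their risk bounds concern a mixture of models. A mixture can track any rival in cumulative log loss, by giving the rival most of the initial weight, but its predictions are not those of an accepted theory. For estimation within the selected model, van der Pas and Grünwald (2018) come within a factor of order $\log\log n$ of the minimax rate, for two nested exponential families.

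## 0.2 The Main Results

A **world** is a point $\theta\in\mathbb R^d$. It presents independent inputs $X_1,X_2,\ldots$ with distribution $N(\theta,I)$. For example, $\theta$ might list the values of an unknown curve at $d$ sites that are measured repeatedly. Let $x_n$ be the mean of the first $n$ inputs, and let $\xi_n=x_n-\theta$.

A **problem** is a countable partition of the worlds into nonempty **answers**. At each stage $n$, a **method** produces, measurably, an **estimate** $\delta_n\in\mathbb R^d$ together with an answer or '?'. *If it outputs answer $A$, then $\delta_n$ must lie in $A$.* It **solves** the problem just in case, in each world, its outputs almost surely stabilize to the correct answer.

The method's cumulative **error** and cumulative **misfit** are

$$L_N(\theta)=\sum_{n\le N}E_\theta|\delta_n-\theta|^2,\qquad G_N(\theta)=\sum_{n\le N}E_\theta|\delta_n-x_n|^2 .$$

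Since $E_\theta|X_{n+1}-\delta_n|^2=d+E_\theta|\delta_n-\theta|^2$, error measures both distance from the truth and predictive inaccuracy. The anti-realist's **straight rule** always outputs '?' and estimates $x_n$. Its error is $dH_N$ in every world, where $H_N=\sum_{n\le N}1/n$.

**Ockham's razor** permits an answer only if it holds in all the simplest worlds that fit the data. Simplicity is measured by ordinal degrees $s(\theta)$, following Kelly (cf. section 4). The central result is the following.

**Proposition 1** *For each solvable problem and each $\varepsilon\in(0,1)$, there is a solution that complies with Ockham's razor and satisfies, for all $\theta$ and all $N$,*

$$L_N(\theta)\;\le\; dH_N-(1-\varepsilon)\,G_N(\theta)+\frac{\varepsilon}{1+|\theta|^2}.\tag{1}$$

Proofs are given in the appendices. According to (1), the realist is never more than $\varepsilon$ behind, however complex the world and however many theories she must discard. Moreover, nearly all the misfit she tolerates for the sake of simplicity comes back as accuracy, even in worlds that refute her early conjectures.

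Usually the remaining $\varepsilon$ can be removed.

**Proposition 2** *If $d\ge3$, each solvable problem has a solution that complies with Ockham's razor and satisfies $L_N(\theta)<dH_N$ for all $\theta$ and $N$. If $d\le2$ and some answer has Lebesgue measure zero, no solution satisfies $L_N(\theta)\le dH_N$ for all $\theta$ and $N$.*[2]

[2] The threshold is Stein's (1956); cf. Vassend, Sober and Fitelson (2017) for its philosophical significance. Stein shrinkage does not by itself converge to a true theory. It is used here only at stage one, to supply the initial fund.

How far ahead can the realist get? Call a problem **smooth** if each answer is an embedded $C^\infty$ submanifold of $\mathbb R^d$. Smooth problems are solvable (cf. section 4). A **smooth weight** on answer $A$ is the image, under a local parametrization of $A$, of a probability density $\chi^2$, where $\chi$ is smooth with compact support. If $\dim A=0$, it is a point mass. Let $\pi_A(x)$ be a measurably chosen nearest point to $x$ in the closure of $A$.

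Say that a method is **error-efficient** if $L_N(\theta)-dH_N$ is bounded above uniformly in $\theta$ and $N$, and

$$\limsup_N L_N(\theta)/\log N\le\dim A$$

for each answer $A$ and each $\theta\in A$.

**Proposition 3** *In a smooth problem, the methods of propositions 1 and 2 are error-efficient. Furthermore, for each answer $A$ and each smooth weight $\psi$ on $A$:*

1. *every method satisfies $\int L_N\,d\psi\ge(\dim A)\log N-O(1)$;*
2. *every error-efficient method satisfies $\int\sum_{n\le N}E_\theta|\delta_n-\pi_A(x_n)|^2\,d\psi=o(\log N)$.*

Part 1 is a familiar kind of bound (Rissanen 1986, Gill and Levit 1995), and it justifies the term "efficient". Part 2 applies even to a method that always outputs '?'. To be efficient, the anti-realist must predict, asymptotically, as though she had accepted the simple theory in the worlds where it is true.

Nor must accuracy be bought with extra **retractions**, which are stages at which the preceding answer is not repeated. Let $W_1$ be the set of worlds that are not interior to any answer. Call the problem **regular** if

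$$\limsup_{y\to\theta}\ \operatorname{dist}(y,W_1)/|y-\theta|>0\quad\text{for each }\theta\in W_1 .$$

Every problem with finitely many answers defined by polynomial equations and inequalities is regular. For then $W_1$ lies in the zero set of a nonzero polynomial, and such a set misses a truncated open cone at each of its points.

**Proposition 4** *In a regular, solvable problem, the methods of propositions 1 and 2 satisfy $dH_N-L_N(\theta)\to\infty$ whenever $s(\theta)>0$. For each $\alpha\in(0,1)$, they can be chosen so that in each world $\theta$, with probability at least $1-\alpha$, the simplicity degrees of their successive conjectures descend strictly to $s(\theta)$.*

*In particular, if the greatest degree $s^*$ is finite, they retract at most $s^*$ times with probability at least $1-\alpha$. Every solution retracts at least $s^*$ times with that probability in some world.*

## 0.3 Solvency Arguments for Ockham's Razor

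Three examples will explain the construction. The first two are informal.

**A point hypothesis.** Suppose that the simple theory says $\theta=0$, whereas in fact $|\theta|^2=1/T$ for some large $T$. The realist errs by $1/T$ per stage and the straight rule errs by $d/n$. Until about stage $T$, the false theory is therefore the more accurate, and it saves about $d\log T$ in all. Retaining it until stage $\lambda T$ costs about $\lambda$. So the longer Nature hides an anomaly, the more the realist has saved by the time it appears.

**An arbitrary theory.** If a true theory $K$ is closed and convex, moving the estimate to the nearest point of $K$ helps at every stage. Otherwise it may hurt. Rounding to a fine grid adds error, even if the truth lies on the grid.

Cumulatively, however, the shape of $K$ drops out. Treat time as continuous. Only the distribution at each time matters to expected error, so put $x_t=\theta+Z/\sqrt t$ for a single standard normal vector $Z$. Let $\delta_t$ be a nearest point of $K$, and let

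$$f(t)=t\,|x_t-\delta_t|^2=\min_{a\in K}\,|Z-\sqrt t\,(a-\theta)|^2 .$$

Differentiating at the minimizer gives

$$|\delta_t-\theta|^2-|x_t-\theta|^2=2f'(t)-|\delta_t-x_t|^2 .$$

On integrating, the accumulated misfit appears as a *credit*. The only debit is twice the increase in $f$, the usual test statistic against $K$. This holds whether or not $K$ is true. Proposition 7 is the rigorous, discrete version.[3]

[3] Comparing successive minima, and reusing one noise vector at all stages, are devices from the analysis of "follow the leader" methods (Kalai and Vempala 2005). Spending only a surplus earned over a baseline is the idea behind conservative bandits (Wu et al. 2016). Kelly's accountant descends from Freivalds and Smith (1993).

**Why a fixed schedule fails.** Standard criteria retain $K$ when $n\operatorname{dist}(x_n,K)^2\le\lambda_n$, for a fixed schedule $\lambda_n$, and otherwise estimate $x_n$. Let $K$ be the real line with the open interval of radius $g_k=2^{-k-1}$ about each positive integer $k$ removed. If $\liminf\lambda_n<\infty$, the criterion fails to converge at the endpoint of a gap.

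Suppose instead that $\lambda_n\to\infty$, and let $\theta=k$. Projection helps only when $|\xi_n|>1/2$, so its total benefit is bounded independently of $k$. Fix $h>0$ and let $m=\lfloor h/g_k^2\rfloor$. For large $k$, the squared error is at least $g_k^2$ at each stage in $(m,2m]$, for a total of nearly $h$. The straight rule incurs at most $1$ over those stages. Since $h$ is arbitrary, the criterion's deficit is unbounded.

So no fixed schedule works for this problem. The accountant must be generous where a theory has earned credit and strict where it has not.

## 0.4 Simplicity and Ockham's Razor Defined

Let $W_0=\mathbb R^d$. Let $W_{\beta+1}$ consist of the points of $W_\beta$ all of whose neighborhoods contain points of $W_\beta$ from two different answers. Take intersections at limit ordinals. All these sets are closed.

In a solvable problem, each answer $A$ is a countable union of closed sets (cf. Dembo and Peres 1994, Genin and Kelly 2017). For the chance $q_n^A(\theta)$ that a given solution outputs $A$ at stage $n$ is continuous in $\theta$, and

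$$A=\bigcup_m\bigcap_{n\ge m}\{q^A_n\ge2/3\}.$$

That is the only consequence of solvability used in the construction, and it holds in every smooth problem.

By Baire's theorem, each nonempty $W_\beta$ has a nonempty, relatively open subset within a single answer. So the sets $W_\beta$ decrease strictly until they vanish, which happens at a countable ordinal because $\mathbb R^d$ has a countable basis. The **simplicity degree** $s(\theta)$ is the last $\beta$ such that $\theta\in W_\beta$. Higher degrees are simpler. This is Kelly's definition, with neighborhoods in place of finite input sequences and without his intermediate, non-ordinal degrees.

Let $B(x,r)$ be the closed ball of radius $r$ about $x$. A world **fits** the data at stage $n$ if it lies in $B(x_n,n^{-1/4})$. Almost surely, the true world eventually fits. A method **complies with Ockham's razor** just in case, whenever it outputs an answer, that answer holds in all the simplest worlds that fit, and $\delta_n$ is one of those worlds. The degree of the conjecture is then $s(\delta_n)$.

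## 0.5 The Accountant Defined

Let $K_1\subseteq K_2\subseteq\cdots$ be arbitrary nonempty compact sets, with $K_i\subseteq B(0,R_i)$ and $R_i\ge1$. Fix $\varepsilon\in(0,1)$. Let $\Gamma\ge4$ be a constant depending only on $d$, to be fixed in the proof of proposition 10. Choose positive, nonincreasing $\eta_i$ and strictly increasing powers of four $n_i\ge4$ such that

$$\sum_iR_i^2\,(\eta_i^2+n_i^{-1/2})\le\varepsilon/\Gamma,\tag{2}$$

and put $\gamma_i=\varepsilon\,2^{-i}\eta_i^{d+2}/\Gamma$.

**Epoch** $j$ consists of the stages $4^j\le n<4^{j+1}$. Let $j(n)$ be the epoch of $n$. The sum of $1/n$ over an epoch lies between 1 and 2. Define

$$S_{i,j}=\{y:\operatorname{dist}(y,K_i)=\eta_i2^{-j-1}\},$$

$$\ell_{i,j}(a)=2^j\operatorname{dist}(a,S_{i,j}),\qquad p_{i,j}(a)=e^{-\ell_{i,j}(a)^2/8}.$$

The set $S_{i,j}$ is nonempty and compact. The number $p_{i,j}(a)$ is large when $K_i$ has an appreciable hole within reach of the noise in world $a$. Such a hole threatens a false rejection of $K_i$. But three epochs earlier, the same hole produced tolerable misfit, and hence credit. So the occasions that require funds are preceded by occasions that supply them.

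Accordingly, define the **record** and the **allowance** of $K_i$ at $a$ by

$$V_{i,n}(a)=\sum_{64n_i\le m\le n}\frac{p_{i,j(m)}(a)}m,$$

$$w_{i,n}(a)=\begin{cases}0&\text{if }n<n_i,\\ 3\eta_i^2+\gamma_i\big(\sqrt{1+V_{i,n}(a)}-1\big)&\text{if }n\ge n_i.\end{cases}$$

The **bonus** is $b_n(a)=\sum_iw_{i,n}(a)\mathbf 1_{K_i}(a)$. It is a finite sum, bounded, upper semicontinuous, and nondecreasing in $n$. Let $\delta_n(x)$ be the lexicographically least minimizer over $a$ of

$$n|x-a|^2-b_n(a).$$

The sets of minimizers are nonempty and locally bounded in $x$, with closed graph, so this is a Borel function. The **accountant's estimate** is $\delta_n=\delta_n(x_n)$.

Two bounds will be used repeatedly. First, $p_{i,j(m)}$ is $\frac12\sqrt m$-Lipschitz. Hence

$$V_{i,n}\text{ is }\sqrt n\text{-Lipschitz and }w_{i,n}\text{ is }\gamma_i\sqrt n\text{-Lipschitz}.\tag{3}$$

Second, $V_{i,n}\le\log n$ and $\sum_i(3\eta_i^2+\gamma_i)\le1$, so $b_n\le\sqrt{\log n}$. Comparison with the candidate $a=x$ gives

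$$|\delta_n(x)-x|\le(\log n)^{1/4}n^{-1/2}\le n^{-1/4}.\tag{4}$$

In particular, $\delta_n\to\theta$ almost surely.

## 0.6 The Method Defined

Fix a solvable problem. For each world $z$ of degree $\beta$, there is an $r>0$ such that all the worlds in $W_\beta\cap B(z,4r)$ have degree $\beta$ and satisfy the same answer. For each $\beta$, countably many of the corresponding open balls of radius $r$ cover the worlds of degree $\beta$. Enumerate all the chosen balls, with centers $z_i$, radii $r_i$, degrees $\beta_i$ and answers $A_i$.

Define the $i$th **patch** and its **core** by

$$Q_i=W_{\beta_i}\cap B(z_i,3r_i),\qquad Q_i^-=W_{\beta_i}\cap B(z_i,r_i).$$

Apply section 5 to $K_i=Q_1\cup\cdots\cup Q_i$. Choose $t_i\ge n_i$ so large that $3t_i^{-1/4}$ is less than $r_i$ and less than the distance from $Q_i$ to each $Q_h$, $h<i$, that is disjoint from it.

The method $M_0$ always uses the accountant's estimate. It outputs $A_i$ while it **holds** patch $i$ and outputs '?' while it is **idle**. It starts idle and follows two rules.

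1. A held patch $i$ is dropped at the first stage $n$ at which $\delta_n\notin Q_i$. The method then stays idle through stage $16n^2$.
2. At any other stage $n$ at which it holds no patch, it takes up the least $i$ such that $t_i\le n$ and $\delta_n\in Q_i^-$, if there is one.

## 0.7 Slush Funds, Presuppositions, and Other Noise

Kelly's notion of efficiency forbids past savings to cover future costs. For the present comparison they are indispensable, as the argument behind Hodges' example shows (cf. Leeb and Pötscher 2008).

**Proposition 5** *For every solution to the question whether $\theta=0$, the quantity $L_{2m}(\theta)-L_m(\theta)$ is unbounded in $m$ and $\theta$. For the straight rule it is at most $d$.*

On the other hand, the reconciliation of truth and accuracy does not depend on normality. It also survives an arbitrary **presupposition** $W\subseteq\mathbb R^d$, where the answers partition $W$ and convergence is required only in $W$. Such a problem need not have ordinal simplicity degrees at all.

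**Proposition 6** *Let the noise terms $X_n-\theta$ be independent, with a known common law that has mean zero, identity covariance, finite fourth moments, and a continuous density. For each solvable problem, with any presupposition, and each $\varepsilon>0$, some solution satisfies $L_N(\theta)\le dH_N+\varepsilon$ for all $\theta$ and $N$.*

These results concern the size of errors, and they leave the number of false answers unbounded. The constants are not meant for practice, since a small fund may force a long initial suspension of judgment. I have not determined whether regularity can be dropped from the retraction bound in proposition 4.

## 0.8 References

Bally, V. and L. Caramellino (2016) "Asymptotic Development for the CLT in Total Variation Distance", *Bernoulli* 22: 2442-2485.

Dembo, A. and Y. Peres (1994) "A Topological Criterion for Hypothesis Testing", *Annals of Statistics* 22: 106-117.

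Einmahl, U. (1989) "Extensions of Results of Komlós, Major, and Tusnády to the Multivariate Case", *Journal of Multivariate Analysis* 28: 20-68.

Forster, M. and E. Sober (1994) "How to Tell When Simpler, More Unified, or Less Ad Hoc Theories Will Provide More Accurate Predictions", *British Journal for the Philosophy of Science* 45: 1-35.

Freivalds, R. and C. Smith (1993) "On the Role of Procrastination in Machine Learning", *Information and Computation* 107: 237-271.

Genin, K. (2018) *The Topology of Statistical Inquiry*, Ph.D. thesis, Carnegie Mellon University.

Genin, K. and K. Kelly (2017) "The Topology of Statistical Verifiability", *Proceedings of TARK 2017*, arXiv:1707.09378.

Gill, R. and B. Levit (1995) "Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound", *Bernoulli* 1: 59-79.

James, W. and C. Stein (1961) "Estimation with Quadratic Loss", *Proceedings of the Fourth Berkeley Symposium* 1: 361-379.

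Kalai, A. and S. Vempala (2005) "Efficient Algorithms for Online Decision Problems", *Journal of Computer and System Sciences* 71: 291-307.

Kelly, K. (2002) "A Close Shave with Realism: How Ockham's Razor Helps Us Find the Truth", manuscript, Carnegie Mellon University.

Kelly, K. and C. Mayo-Wilson (2010) "Ockham Efficiency Theorem for Stochastic Empirical Methods", *Journal of Philosophical Logic* 39: 679-712.

Leeb, H. and B. Pötscher (2008) "Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator", *Journal of Econometrics* 142: 201-211.

Rissanen, J. (1986) "Stochastic Complexity and Modeling", *Annals of Statistics* 14: 1080-1100.

Stein, C. (1956) "Inadmissibility of the Usual Estimator for the Mean of a Multivariate Normal Distribution", *Proceedings of the Third Berkeley Symposium* 1: 197-206.

Sterkenburg, T. (2026) "Statistical Learning Theory and Occam's Razor: Regularization", arXiv:2608.04049.

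van der Pas, S. and P. Grünwald (2018) "Almost the Best of Three Worlds: Risk, Consistency and Optional Stopping for the Switch Criterion in Nested Model Selection", *Statistica Sinica* 28: 229-253.

van Erven, T., P. Grünwald and S. de Rooij (2012) "Catching Up Faster by Switching Sooner", *Journal of the Royal Statistical Society B* 74: 361-417.

Vassend, O., E. Sober and B. Fitelson (2017) "The Philosophical Significance of Stein's Paradox", *European Journal for Philosophy of Science* 7: 411-433.

Wu, Y., R. Shariff, T. Lattimore and C. Szepesvári (2016) "Conservative Bandits", *Proceedings of ICML 2016*.

## 0.9 Appendix I: Proofs of Main Propositions

Propositions 7 through 11 are proved in Appendix II.

**Proof of proposition 1.** While $M_0$ holds patch $i$, we have $\delta_n\in Q_i\subseteq A_i$, so $M_0$ is a method. Inequality (1) is proposition 10.

Ockham's razor: suppose that patch $i$ is held at stage $n$. By (4) and the choice of $t_i$, the ball $B(x_n,n^{-1/4})$ contains $\delta_n$ and lies within $B(z_i,4r_i)$. So its simplest worlds have degree $\beta_i$, include $\delta_n$, and satisfy $A_i$.

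Convergence rests on the following claim.

(†) *Suppose that $n\ge t_i$, $|\theta-z_i|\le2r_i$, $\operatorname{dist}(\theta,Q_i)\le n^{-1/2}$ and $|\xi_n|\le n^{-1/4}$. If $\beta_i=0$ or $\delta_n\in K_i$, then $\delta_n\in Q_i$.*

Indeed, $|\delta_n-\theta|\le2n^{-1/4}<r_i$, so $\delta_n\in B(z_i,3r_i)$. That suffices if $\beta_i=0$. Otherwise $\delta_n\in Q_h$ for some $h\le i$. Since $\operatorname{dist}(\delta_n,Q_i)\le3n^{-1/4}$, the patches $Q_h$ and $Q_i$ meet. So $\beta_h=\beta_i$ and $\delta_n\in W_{\beta_i}$, which proves (†).

Fix $\theta$. By (†) and proposition 11, almost surely, for each $h$ with $\theta\in Q_h^-$, the estimate lies in $Q_h$ from some stage onward. Choose $i$ with $\beta_i=s(\theta)$ and $|\theta-z_i|<r_i$. Since $\delta_n\to\theta$, eventually $\delta_n\in Q_i^-$. So $M_0$ cannot remain idle forever, and all patches taken up sufficiently late have index at most $i$.

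If there were infinitely many drops, some patch $h\le i$ would be taken up and dropped infinitely often. Then $\theta\in Q_h^-$, since the core is closed, so eventually $\delta_n\in Q_h$. Contradiction. Hence some patch $h$ is held forever. Since it is closed, $\theta\in Q_h\subseteq A_h$. ⊣

**Proof of proposition 2.** Let $d\ge3$ and take $\varepsilon<1/d$. At stage one, $M_0$ outputs '?' and estimates $x_1$. Replace this estimate by $(1-(d-2)/|x_1|^2)x_1$. By James and Stein (1961), that lowers the expected squared error by $(d-2)^2E_\theta|x_1|^{-2}$. By Jensen's inequality, this is at least

$$\frac1{d+|\theta|^2}>\frac{\varepsilon}{1+|\theta|^2}.$$

Now apply (1).

Let $d\le2$. Then the sample mean is admissible under squared error (Stein 1956). If an estimate has risk at most $d/n$ everywhere, it equals $x_n$ almost surely. For otherwise, by strict convexity, its average with $x_n$ would have risk below $d/n$ everywhere. So if $L_N\le dH_N$ for all $\theta$ and $N$, induction on $n$ gives $\delta_n=x_n$ almost surely. An answer of measure zero is then almost surely never output, even when it is true. ⊣

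**Proof of proposition 3.** Changing stage one does not affect the asymptotic rate, so consider $M_0$. The uniform bound is (1). Let $\theta\in A$ and $m=\dim A$.

The variable $n\operatorname{dist}(x_n,A)^2$ converges in distribution to the squared normal component of a standard normal vector, which has mean $d-m$. Also $P_\theta(\delta_n\in A)\to1$. By Fatou's lemma, $\liminf nE_\theta|\delta_n-x_n|^2\ge d-m$. So

$$G_N(\theta)\ge(d-m-o(1))\log N .$$

The last sum in proposition 7 is bounded, as the proof of proposition 10 shows. It therefore suffices to prove that

$$\sum_{2\le n\le N}E_\theta(b_n-b_{n-1})(\delta_n)=o(\log N).$$

Let $i$ be least such that $\theta\in K_i$, and put $K_0=\emptyset$. With probability tending to one, $\delta_n\notin K_{i-1}$. In that case, (3) gives $b_n(\delta_n)\le b_n(\theta)+\sqrt n|\delta_n-\theta|$. Comparison with the candidate $a=\theta$ then yields

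$$n|\delta_n-x_n|^2\le n|\xi_n|^2+\sqrt n|\delta_n-x_n|+\sqrt n|\xi_n|.$$

So $\sqrt n|\delta_n-\theta|$ is bounded in probability.

The initial jumps $3\eta_h^2$ total at most one. Apart from them,

$$n\,(w_{h,n}-w_{h,n-1})(\delta_n)\le\gamma_h\,\frac{p_{h,j(n)}(\delta_n)}{\sqrt{1+V_{h,n-1}(\delta_n)}}\le\gamma_h .$$

If $V_{h,n}(\theta)\to\infty$, the denominator tends to infinity in probability, by (3). Otherwise $\ell_{h,j}(\theta)\to\infty$, and the numerator tends to zero in probability. Since $\sum_h\gamma_h<\infty$, dominated convergence shows that these increments have total expectation $o(1/n)$. Hence $M_0$ is error-efficient.

Part 1: this is the van Trees argument. Assume that $m>0$ and that the average risk at stage $n$ is finite. Let $\theta=F(u)$, where $F$ is the parametrization and $u$ has density $\chi^2$. Let $J$ be the Jacobian of $F$, let $U=J(J^{\mathsf T}J)^{-1}$, and let $\rho$ be the joint density of $u$ and the first $n$ inputs. Define a random vector $T$ by

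$$T_k=\rho^{-1}\sum_l\partial_{u_l}(U_{kl}\,\rho).$$

Integration by parts gives $E[(\delta_n-\theta)\cdot T]=E\operatorname{tr}(U^{\mathsf T}J)=m$. Moreover, $T$ is $nUJ^{\mathsf T}\xi_n$ plus a square-integrable function of $u$ alone, and $UJ^{\mathsf T}$ is an orthogonal projection of rank $m$. So $E|T|^2=nm+C_\psi$, where $C_\psi$ does not depend on $n$. By Cauchy-Schwarz,

$$E|\delta_n-\theta|^2\ge\frac{m^2}{nm+C_\psi}.$$

Sum over $n$.

Part 2: write $\pi_n=\pi_A(x_n)$. For $\theta\in A$, we have $|\pi_n-\theta|\le2|\xi_n|$, and $\sqrt n(\pi_n-\theta)$ converges in distribution to the tangential component of a standard normal vector. So $nE_\theta|\pi_n-\theta|^2\to m$, boundedly. Now

$$\tfrac14|\delta_n-\pi_n|^2=\tfrac12|\delta_n-\theta|^2+\tfrac12|\pi_n-\theta|^2-\big|\tfrac12(\delta_n+\pi_n)-\theta\big|^2 .$$

Take expectations, sum over $n\le N$, and integrate against $\psi$. The first term on the right contributes at most $(m/2+o(1))\log N$, by efficiency and the reverse Fatou lemma. So does the second. By part 1, the subtracted term is at least $m\log N-O(1)$. ⊣

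**Proof of proposition 4.** Let $\beta_i>0$ and $a\in Q_i$. Near $a$, the set $K_i$ lies within $W_1$, since the patches of degree zero are compact and miss $W_1$. By regularity, there are $\rho>0$ and points $y\to a$, $y\ne a$, with $\operatorname{dist}(y,K_i)\ge\rho|y-a|$.

For such a $y$, choose $j$ with $\eta_i2^{-j-1}\le\rho|y-a|<\eta_i2^{-j}$. The segment from $a$ to $y$ meets $S_{i,j}$, so $\ell_{i,j}(a)<\eta_i/\rho$. This happens for infinitely many $j$. Hence $V_{i,n}(a)\to\infty$. Also $G_N(a)\to\infty$, by proposition 9.1, so (1) gives the first assertion.

Enlarging the $t_i$ does not change the estimates. Take them so large that, in each world $\theta$, the following hold together with probability at least $1-\alpha$:

a. $|\xi_n|\le n^{-1/4}$ for all $n\ge\min_it_i$;

b. $\delta_n\in K_i$ whenever $\beta_i>0$, $n\ge t_i$ and $\operatorname{dist}(\theta,Q_i)\le n^{-1/2}$.

For (a), allow failure probability $\alpha/2$. For (b), apply the uniform clause of proposition 11 on $Q_i$, with $a$ a point of $Q_i$ nearest to $\theta$, and allow failure probability $\alpha2^{-i-1}$.

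Assume (a) and (b). If patch $i$ is ever taken up, then $|\theta-z_i|\le2r_i$. If it is then dropped at stage $n$, claim (†) gives $\operatorname{dist}(\theta,Q_i)>n^{-1/2}$. The next patch $h$ is taken up at a stage $n'>16n^2$, so

$$|\delta_{n'}-\theta|\le2(n')^{-1/4}<n^{-1/2}<r_i.$$

Hence $\delta_{n'}$ lies in $B(z_i,3r_i)$ but not in $Q_i$, so $\beta_h=s(\delta_{n'})<\beta_i$. Almost surely, the last patch contains $\theta$ and so has degree $s(\theta)$.

The lower bound is the usual forcing argument. Fix a solution and a world $\theta_0$ of degree $s^*$. At some stage, the answer true in $\theta_0$ is output with probability above $1-\alpha$. By continuity, that remains so throughout a neighborhood of $\theta_0$. The neighborhood contains some $\theta_1\in W_{s^*-1}$ with a different answer. In $\theta_1$, choose a later stage so that, with probability above $1-\alpha$, both answers are output at their respective stages. Repeating this step $s^*$ times in all forces $s^*$ retractions. ⊣

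**Proof of proposition 5.** In world $0$, the probability that $\delta_n=0$ for all $n\in(m,2m]$ tends to one. Fix a vector $h$. On the first $2m$ inputs, the likelihood ratio of world $h/\sqrt m$ to world $0$ has second moment $e^{2|h|^2}$. By Cauchy-Schwarz, the same event has probability tending to one in world $h/\sqrt m$. So the error there over $(m,2m]$ is at least $|h|^2-o(1)$, and $h$ is arbitrary. ⊣

**Proof of proposition 6.** The output probabilities $q_n^A$ of a given solution are continuous on $\mathbb R^d$, because translation of a density is continuous in $L^1$. Consider the closures of the sets

$$\{\theta\in A:\ |\theta|\le m\text{ and }q_n^A(\theta)\ge2/3\text{ for all }n\ge m\}.$$

They are compact, those belonging to $A$ cover $A$, and those belonging to different answers are disjoint. List the nonempty ones as $D_1,D_2,\ldots$, and apply section 5 to $K_i=D_1\cup\cdots\cup D_i$, with $\min(\varepsilon,1)/3$ in place of $\varepsilon$.

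Two published facts apply to the assumed noise.

a. The law of $\sqrt n\,\xi_n$ is within $O(n^{-1/2})$ of $N(0,I)$ in total variation (Bally and Caramellino 2016).

b. The noise can be coupled with independent standard normal vectors whose running means $\xi'_n$ satisfy $|\xi_n-\xi_n'|=o(n^{-1/2})$ almost surely (Einmahl 1989).

Let $\theta\in W$ and let $i$ be least with $\theta\in D_i$. By (b) and proposition 11, applied to $\xi'_n$, almost surely $\delta_n\in K_i$ eventually. Since $\delta_n\to\theta$, eventually $\delta_n\in D_i$.

The excess $|\delta_n-\theta|^2-|\xi_n|^2$ is a function of $\xi_n$ that vanishes for $n<n_1$. By (4), its absolute value is at most $2\sqrt{\log n}\,(1+\sqrt n|\xi_n|)/n$. By (a) and Cauchy-Schwarz, its expectation differs from its expectation under normal noise by $O(n^{-5/4}\sqrt{\log n})$, uniformly in $\theta$ and in the choices made in section 5. Take $n_1$ so large that these differences total at most $\varepsilon/3$, and apply proposition 10.

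Finally, whenever $\delta_n$ lies in some $D_h$, output the corresponding answer $A$. Move the estimate to the first point of a fixed countable dense subset of $A$ that lies within $\tau2^{-n}$ of $\delta_n$. At other stages output '?'. Since $E_\theta|\delta_n-\theta|\le1+\sqrt d$, these moves cost at most $\varepsilon/3$ in total if $\tau>0$ is small enough. ⊣

## 0.10 Appendix II: Lemmas

The setting is that of section 5, with normal noise. The letters $c$ and $C$ denote positive constants that depend only on $d$, and in particular not on $\Gamma$.

**Proposition 7 (ledger lemma)** *For all $\theta$ and $N$,*

$$L_N(\theta)-dH_N+G_N(\theta)\le2\sum_{n=2}^NE_\theta(b_n-b_{n-1})(\delta_n)+\sum_{n=2}^N\frac2nE_\theta\Big[|\xi_n|\,|\delta_n-\theta|\,\mathbf 1\{b_n(\delta_n)>0\}\Big].$$

Each term depends only on the distribution of a single $x_n$. So we may take $\xi_n=Z/\sqrt n$ for all $n$, with one standard normal $Z$. Let

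$$f_n=\min_a\big(|Z-\sqrt n(a-\theta)|^2-b_n(a)\big).$$

The minimum is attained at $\delta_n$. The candidate $a=x_n$ shows that $f_n\le0$. Since $b_1=0$, we have $f_1=0$ and $\delta_1=x_1$.

Let $n\ge2$, $v=\delta_n-\theta$ and $\Delta=(b_n-b_{n-1})(\delta_n)$. Using $\delta_n$ as a candidate at stage $n-1$ gives

$$\begin{aligned}f_n-f_{n-1}&\ge|v|^2-2(\sqrt n-\sqrt{n-1})\,Z\cdot v-\Delta\\&=|v|^2-(1+\kappa_n)\,\xi_n\cdot v-\Delta,\end{aligned}$$

where $\kappa_n=(\sqrt n-\sqrt{n-1})^2\le1/n$. Since $2(|v|^2-\xi_n\cdot v)=|v|^2-|\xi_n|^2+|v-\xi_n|^2$, it follows that

$$|\delta_n-\theta|^2-|\xi_n|^2+|\delta_n-x_n|^2\le2(f_n-f_{n-1})+2\Delta+\tfrac2n|\xi_n||v| .$$

If $b_n(\delta_n)=0$, then $f_n\le0$ forces $\delta_n=x_n$ and $f_n=0\ge f_{n-1}$. In that case the left side is zero and the last term may be omitted. Sum over $n$, use $f_N-f_1\le0$, and take expectations. ⊣

**Proposition 8 (capture lemma)** *Let $n\ge n_i$. If $n|x-a|^2\le w_{i,n}(a)/3$ for some $a\in K_i$, then $\delta_n(x)\in K_i$.*

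**Corollary:** *If $n\ge n_i$ and $\operatorname{dist}(x,K_i)\le\eta_i/\sqrt n$, then $\delta_n(x)\in K_i$.*

Let $a\in K_i$ and suppose that $\delta=\delta_n(x)\notin K_i$. Put $u=\sqrt n|x-\delta|$, $t=\sqrt n|x-a|$ and $g=\sum_{h>i}\gamma_h\le\eta_i$. The point $\delta$ lies in no $K_h$ with $h\le i$, whereas $a$ lies in every $K_h$ with $h\ge i$. So by (3),

$$b_n(a)-b_n(\delta)\ge w_{i,n}(a)-g(u+t).$$

By minimality, $b_n(a)-b_n(\delta)\le t^2-u^2$. Hence

$$w_{i,n}(a)\le t^2+gt+(gu-u^2)\le2t^2+g^2/2 .$$

But $g^2/2\le\eta_i^2/2\le w_{i,n}(a)/6$. So $t^2\ge\frac5{12}w_{i,n}(a)>\frac13w_{i,n}(a)$. The corollary follows because $w_{i,n}\ge3\eta_i^2$. ⊣

**Proposition 9 (covering lemma)** *For every $\theta$ and $i$:*

1. *if $4^j\ge64n_i$, the sum of $E_\theta|\delta_m-x_m|^2$ over epoch $j-3$ is at least $c\,\eta_i^{d+2}e^{-\ell_{i,j}(\theta)^2/16}$;*
2. *for every $N$, $\sum_{n=2}^NE_\theta(V_{i,n}-V_{i,n-1})(\delta_n)\le C\eta_i^{-d-2}\,G_N(\theta)$.*

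Part 1: write $\ell=\ell_{i,j}(\theta)$. Let $y$ be a point of $S_{i,j}$ nearest to $\theta$, and let $B=B(y,\eta_i2^{-j-2})$. Let $m$ be in epoch $j-3$, so $n_i\le m<4^j/16$. Each $x\in B$ satisfies

$$\eta_i2^{-j-2}\le\operatorname{dist}(x,K_i)\le\eta_i2^{-j}\le\eta_i/\sqrt m .$$

By the corollary to proposition 8, $\delta_m(x)\in K_i$. So $|\delta_m(x)-x|^2\ge\eta_i^24^{-j-2}$.

On $B$, we have $|x-\theta|\le2^{-j}(\ell+1)$. So the density of $x_m$ there is at least

$$(m/2\pi)^{d/2}e^{-(\ell+1)^2/32}\ge c\,2^{jd}e^{-\ell^2/16}.$$

The volume of $B$ is at least $c\,\eta_i^d2^{-jd}$, and the epoch has $3\cdot4^{j-3}$ stages. Multiply these four bounds.

Part 2: let $n$ be in epoch $j$, where $4^j\ge64n_i$. If $|\delta_n-x_n|>n^{-1/2}$, then $p_{i,j}(\delta_n)\le1\le n|\delta_n-x_n|^2$. Otherwise $2^j|\delta_n-\theta|\le u$, where $u=1+\sqrt n|\xi_n|$, and so

$$\ell_{i,j}(\delta_n)^2\ge\ell_{i,j}(\theta)^2/2-u^2.$$

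Since $Ee^{u^2/8}\le C$, the two cases give

$$\frac1nE_\theta\,p_{i,j}(\delta_n)\le E_\theta|\delta_n-x_n|^2+\frac Cn\,e^{-\ell_{i,j}(\theta)^2/16}.$$

Sum over $64n_i\le n\le N$. The first terms total at most $G_N(\theta)$. By part 1, the second terms from epoch $j$ total at most $C\eta_i^{-d-2}$ times the misfit of epoch $j-3$. Those earlier epochs are disjoint and end before $N$. Since $\eta_i\le1$, the bound follows. ⊣

**Proposition 10 (solvency lemma)** *If $\Gamma$ is large enough, depending only on $d$, the accountant's estimates satisfy (1).*

Split the right side of proposition 7 into three parts.

The first is due to the growth of the records. The function $\sqrt{1+v}$ is $\frac12$-Lipschitz for $v\ge0$. So by proposition 9.2, this part is at most

$$\sum_i\gamma_i\,C\eta_i^{-d-2}G_N(\theta)=(C/\Gamma)\,\varepsilon\,G_N(\theta).$$

The second is due to the initial allowances, and is at most $\sum_i6\eta_i^2P_\theta(\delta_{n_i}\in K_i)$.

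The third is the last sum in proposition 7. Since $|\delta_n-\theta|\le1+|\xi_n|$ by (4), it is at most

$$\sum_i\sum_{n\ge n_i}\frac2nE_\theta\big[|\xi_n|(1+|\xi_n|)\mathbf 1\{\delta_n\in K_i\}\big].$$

If $\delta_n\in K_i$, then $|\theta|\le R_i+1+|\xi_n|$. Hence

$$\mathbf 1\{\delta_n\in K_i\}\le\frac{9R_i^2(1+|\xi_n|)^2}{1+|\theta|^2}.$$

Also $E(1+|\xi_n|)^2\le C$ and $E[|\xi_n|(1+|\xi_n|)^3]\le Cn^{-1/2}$. So by (2), the second and third parts total at most

$$\frac{C}{1+|\theta|^2}\sum_iR_i^2(\eta_i^2+n_i^{-1/2})\le\frac C\Gamma\cdot\frac{\varepsilon}{1+|\theta|^2}.$$

Take $\Gamma\ge4$ larger than both constants $C$. ⊣

**Proposition 11 (success lemma)** *Let $a\in K_i$ and $4^J\ge64n_i$. Put $v_j=V_{i,4^j-1}(a)$ and $v_\infty=\lim_jv_j$. Outside an event of probability at most*

$$C\int_{v_J}^{v_\infty}e^{-\gamma_i\sqrt v/96}\,dv,$$

*we have $\delta_n(x)\in K_i$ for all $n\ge4^J$ and all $x$ with $|x-a|\le|\xi_n|+n^{-1/2}$. The bound tends to zero as $J\to\infty$. It does so uniformly on each compact subset of $K_i$ on which $v_\infty=\infty$.*

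**Corollary:** *If $\theta\in K_i$, then almost surely $\delta_n\in K_i$ for all but finitely many $n$.*

Let $Y_j=1+2^j\sup_{n\ge4^j}|\xi_n|$. The $\xi_n$ form a reverse martingale. Doob's inequality, applied to $\exp(4^j|\xi_n|^2/3)$, gives

$$P(Y_j\ge1+y)\le3^{d/2}e^{-y^2/3}\qquad(y\ge0).$$

Hence $P(Y_j\ge y)\le Ce^{-y^2/4}$ for all $y\ge0$.

Suppose that the conclusion fails for some $x$ and some $n$ in epoch $j\ge J$. Then $2^j|x-a|\le Y_j$ and $\delta_n(x)\notin K_i$. Proposition 8 now gives two lower bounds on $Y_j$.

First, $\operatorname{dist}(x,K_i)>\eta_i/\sqrt n>\eta_i2^{-j-1}$. So the segment from $a$ to $x$ meets $S_{i,j}$, and $Y_j\ge\ell_{i,j}(a)$.

Second, $n|x-a|^2>w_{i,n}(a)/3$. Since $n<4^{j+1}$, we obtain $Y_j^2\ge\gamma_i(\sqrt{1+v_j}-1)/12$.

Averaging the two bounds on $Y_j^2$, the probability of a failure in epoch $j$ is at most

$$C\,p_{i,j}(a)\exp\!\big(-\gamma_i(\sqrt{1+v_j}-1)/96\big).$$

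Now $p_{i,j}(a)\le v_{j+1}-v_j\le2$. So $\sqrt{1+v_j}-1\ge\sqrt v-2$ for $v\in[v_j,v_{j+1}]$. Since $\gamma_i\le1$, the last display is at most

$$C\int_{v_j}^{v_{j+1}}e^{-\gamma_i\sqrt v/96}\,dv.$$

Summing over $j\ge J$ gives the stated bound.

The integrand is integrable on $[0,\infty)$, so the bound tends to zero whether $v_\infty$ is finite or infinite. The $v_J$ are continuous in $a$ and nondecreasing in $J$. So if they tend to infinity throughout a compact set, they do so uniformly. For the corollary, take $a=\theta$ and $x=x_n$. ⊣
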